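\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf An Inverse Problem for Large Deviations\\[4pt] of the Largest Eigenvalue}

\vspace{24pt}
{\bf Abstract}
\end{center}

\noindent
We study which large deviation rate functions the largest eigenvalue of a Hermitian one-matrix model can have, and how much they reveal about the model. For any two continuous potentials growing faster than a logarithm, we bound the squared Hellinger distance between the derivatives of the left tail rate functions from below by the logarithmic energy of the difference of the limiting spectral measures. The constant in this bound is optimal. In particular, the left tail alone determines the limiting spectral measure, with no assumption on convexity or on the number of cuts. We then characterise the rate functions of locally H\"older potentials obeying power law bounds at $-\infty$. In this class the two tails can be prescribed independently, and every pair of positive edge exponents occurs. The square root relation between the tails, found by Atkin and Zohren for multi-critical polynomial potentials, therefore has no extension to this class.

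\tableofcontents

\section{Introduction}

The largest eigenvalue of a random matrix is one of the few extremes of strongly correlated variables whose statistics are known in detail, and it has become a standard model in the physics of disordered systems \cite{MS}. Consider an $N\times N$ Hermitian matrix with distribution proportional to
\begin{equation}
e^{-N\,\mathrm{Tr}\,V(M)}\,[dM],
\end{equation}
and let $\mathbb P_N(z)$ be the probability that $\lambda_{\max}<z$. We call the potential $V$ \emph{confining} if it is continuous and $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. For generic polynomial $V$, small fluctuations of $\lambda_{\max}$ about the right edge $a$ of the spectrum follow the Tracy--Widom law \cite{TW}. Large fluctuations depend on the potential.

To describe them one places a hard wall at $z$ and solves the variational problem
\begin{equation}\label{Edef}
E(z)=\min_\mu\left\{\iint\log\frac1{|x-y|}\,d\mu(x)\,d\mu(y)+\int V\,d\mu\right\}
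\end{equation}
over probability measures on $(-\infty,z]$. We write $\mu_z$ for the minimiser. For $z\ge a$ it is the limiting spectral measure. In terms of the effective potential $V^z_{\rm eff}(x)=V(x)-2\int\log|x-y|\,d\mu_z(y)$, the two \emph{rate functions} are
\begin{equation}\label{rates}
\Phi(z)=E(z)-E(\infty),\qquad A(z)=V^z_{\rm eff}(z)-\min_{x\le z}V^z_{\rm eff}(x).
\end{equation}
As we recall in Section \ref{sec:wall}, they satisfy
\begin{equation}\label{limits}
\mathbb P_N(z)=e^{-N^2\Phi(z)+o(N^2)},\qquad \frac{d}{dz}\log\mathbb P_N(z)=e^{-NA(z)+o(N)}.
\end{equation}
Thus $\Phi$ governs the left tail and, for $z>a$, the instanton action $A$ governs the right tail. For $z<a$ the function $A$ vanishes unless the eigenvalues have detached from the wall.

The Gaussian rate functions were found in \cite{BDG,DM,MV}, and corrections to them in \cite{BEMN,NM}. Atkin and Zohren \cite{AZ} extended the orthogonal polynomial method of \cite{NM} to general polynomial potentials. They obtained the left tail from the perturbative expansion of the free energy and the right tail from an instanton. At a multi-critical edge, where the spectral density vanishes like $(a-x)^{2k+1/2}$, they found
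\begin{equation}\label{AZlaw}
\Phi(a-\omega)\sim\omega^{4k+3},\qquad A(a+\omega)\sim\omega^{(4k+3)/2},
\end{equation}
in agreement with \cite{CIK}. The right rate function thus scales as the square root of the left one. The case $k=0$ of the first relation was proved for one-cut potentials by Cunden, Facchi, Ligab\`o and Vivo \cite{CFLV}, who identified $-\Phi'$ as the pressure on the wall. General large deviation principles can be found in \cite{BG,BLW,WZ}.

All of these works compute the tails from the potential. To see how far a law such as \eqref{AZlaw} can be generalised one has to reverse the question: which rate functions occur, and what do they determine? The closest result we know is that of Buyarov and Rakhmanov \cite{BR}, who recover a potential from the supports of its equilibrium measures for all values of the total mass. Here the mass is fixed and only the energy is given.

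Our first result is a lower bound on how much two left tails must differ. Let $\sigma=-d\Phi$ be the pressure measure. For a signed measure $\lambda$ of total mass zero, put $\|\lambda\|^2=\iint\log|x-y|^{-1}d\lambda(x)d\lambda(y)$, which is positive unless $\lambda=0$.

\begin{theorem}\label{thm1}
For any two confining potentials $V_1,V_2$ and any $z\le\infty$,
\begin{equation}\label{main}
\int_{-\infty}^z\big(\sqrt{d\sigma_1}-\sqrt{d\sigma_2}\big)^2\ \ge\ \|\mu_{1,z}-\mu_{2,z}\|^2 .
\end{equation}
The right hand side cannot be multiplied by any constant larger than one.
\end{theorem}

The left hand side is a Hellinger integral, computed using densities with respect to $\sigma_1+\sigma_2$. For absolutely continuous rate functions it equals $\int_{-\infty}^z(\sqrt{-\Phi_1'}-\sqrt{-\Phi_2'})^2dx$. It may be infinite, but it is finite if, for example, $V_1=V_2$ near $-\infty$.

\begin{corollary}\label{cor1}
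Among confining potentials, $\Phi$ determines the limiting spectral measure, and the pair $(\Phi,A)$ determines $V$ up to an additive constant. Among real analytic confining potentials, $\Phi$ alone determines $V$ up to a constant.
\end{corollary}

Our second result describes the rate functions which occur. Call a function $f$ on $\R$ \emph{tempered} if for every $b$ there are $s\in(0,1]$ and $C$ such that
\begin{equation}\label{tempered}
f(x)\ge|x|^s-C,\qquad |f(x)-f(y)|\le C(2+|x|)^C|x-y|^s\qquad\text{for } x-1\le y\le x\le b .
\end{equation}
Every confining polynomial is tempered.

\begin{theorem}\label{thm2}
Two functions $\Phi,A$ on $\R$ are the rate functions of a tempered confining potential if and only if
\begin{itemize}
\item[(i)] $\Phi$ is tempered, non-increasing, and zero for large $z$;
\item[(ii)] $A\ge0$, $\Phi+A$ is tempered, and $A(z)/\log z\to\infty$ as $z\to+\infty$;
\item[(iii)] $\Phi$ is locally constant on the set $\{A>0\}$.
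\end{itemize}
\end{theorem}

For instance, for any $p,q>0$ there is a confining potential, unique up to a constant, with
\begin{equation}\label{pq}
\Phi(z)=(a-z)_+^p,\qquad A(z)=(z-a)_+^q\qquad\text{for all } z .
\end{equation}
This does not contradict \eqref{AZlaw}, since the theorem provides only a H\"older potential. It does, however, have a consequence for polynomials.

\begin{corollary}\label{cor2}
Every pair satisfying (i)--(iii) is a locally uniform limit of pairs of rate functions of confining polynomial potentials.
\end{corollary}

The paper is organised as follows. Section \ref{sec:wall} collects facts about equilibrium measures with a hard wall. In Section \ref{sec:rec} we introduce a recursion which advances the wall using only $\Phi$, and show that it converges. In Section \ref{sec:left} we show that the recursion forgets its initial condition and prove Theorem \ref{thm1}. In Section \ref{sec:exist} the same recursion is used to construct potentials with given tails. We conclude in Section \ref{sec:concl}. A comparison inequality is proved in Appendix \ref{app}.

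\section{Equilibrium Measures in Presence of a Hard Wall}\label{sec:wall}

\subsection{Notation and Standard Facts}

It is convenient to work with a non-negative kernel. Put
\[
K(x,y)=\log\frac{\sqrt{1+x^2}\sqrt{1+y^2}}{|x-y|},\qquad U^\mu(x)=\int K(x,y)\,d\mu(y),\qquad \ip{\mu}{\nu}=\int U^\mu d\nu .
\]
Under $x=\tan(\theta/2)$ the kernel becomes $\log(2/|e^{i\theta}-e^{i\theta'}|)$. Hence $K\ge0$, the form $\ip{\cdot}{\cdot}$ is positive definite, and $\|\lambda\|^2=\ip\lambda\lambda$ extends the earlier definition. If $\lambda$ has total mass zero, then $U^\lambda$ has mean zero over the circle.

All measures below have finite energy, and $|\mu|$ denotes the mass of $\mu$. A positive measure is \emph{regular} if it has compact support in $\R$ and continuous potential. If $0\le\nu\le\mu$ and $\mu$ is regular, then so is $\nu$, because $U^\nu=U^\mu-U^{\mu-\nu}$ is both lower and upper semicontinuous. We write $\wedge$ and $\vee$ for the minimum and maximum of functions or measures.

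With $Q=V-\log(1+x^2)$, the functional in \eqref{Edef} is $I_Q(\mu)=\|\mu\|^2+\int Q\,d\mu$. More generally, a \emph{field} is a lower semicontinuous function $Q:\R\to(-\infty,\infty]$ which is bounded on some interval and satisfies $Q\ge\log(1+|x|)-C$. A wall at $z$ is imposed by setting $Q=\infty$ on $(z,\infty)$. Values at finitely many points do not affect $I_Q$, so piecewise continuous functions may be treated as fields.

We use the following results from \cite{ST}. An inequality holding quasi-everywhere holds almost everywhere for every measure of finite energy.
\begin{itemize}
\item[(F1)] For a field $Q$, the functional $I_Q$ has a unique minimiser $\mu$ among probability measures, with minimum $E=E(Q)$. Put $\ell=E+\|\mu\|^2$ and $u=\ell-2U^\mu$. Then $u\le Q$ quasi-everywhere and $u=Q$ $\mu$-a.e., and these conditions characterise $\mu$ and $\ell$. The same holds for a continuous function $Q$ on the circle. In that case, and for a continuous function with a wall, $u$ is continuous.
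\item[(F2)] (Maximum principle.) If $\mu\ge0$ and $U^\mu\le M$ on $\supp\mu$, then $U^\mu\le M$ everywhere.
\item[(F3)] (Domination principle.) If $\mu,\nu\ge0$ have the same non-zero mass and $U^\mu\le U^\nu+c$ holds $\mu$-a.e., then it holds everywhere.
\item[(F4)] (De La Vall\'ee Poussin.) If $\mu,\nu\ge0$ have the same mass and continuous potentials, and $U^\mu\le U^\nu+c$ everywhere, then $\nu\le\mu$ on the set where equality holds.
\item[(F5)] A positive measure of finite energy is an increasing limit of regular measures.
\end{itemize}

The definition of $u$ gives, for every probability measure $\nu$,
\begin{equation}\label{ident}
\int u\,d\nu=E+\|\nu-\mu\|^2-\|\nu\|^2,\qquad I_Q(\nu)-E=\|\nu-\mu\|^2+\int(Q-u)\,d\nu .
\end{equation}
Since $u\le\ell$, the support of $\mu$ lies in $\{Q\le\ell\}$, and $\ell\le2E-\inf Q$. If $Q\ge0$, then (F1) and (F2) give
\begin{equation}\label{bounds}
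\|\mu\|^2\le E,\qquad \ell\le2E,\qquad U^\mu\le E .
\end{equation}
If two fields differ by at most $\epsilon$ on the supports of both minimisers, then \eqref{ident} and (F3) give
\begin{equation}\label{stab}
|E_1-E_2|\le\epsilon,\qquad\|\mu_1-\mu_2\|^2\le2\epsilon,\qquad |u_1-u_2|\le\epsilon .
\end{equation}
For a wall at $z$ we write $\mu_z,\ell_z,u_z$. Again by \eqref{ident} and (F3),
\begin{equation}\label{mono}
\|\mu_{z'}-\mu_z\|^2\le E(z')-E(z),\qquad u_z\le u_{z'}\qquad\text{for } z'<z .
\end{equation}

In this notation $A(z)=Q(z)-u_z(z)$. The first relation in \eqref{limits} is the convergence of the free energy $N^{-2}\log Z_N(z)$ to $-E(z)$, where $Z_N(z)$ is the eigenvalue integral with a wall \cite{AGZ,BLW}. For the second, let $p_k$ be the orthonormal polynomials for $e^{-NV}$ on $(-\infty,z]$. Then $\partial_z\log Z_N=e^{-NV(z)}\sum_{k<N}p_k(z)^2$, while $N^{-1}\log\sum_{k<N}p_k(x)^2$ converges to $u_z(x)+\log(1+x^2)$ \cite{BL,ST}. The relations \eqref{limits} serve only to interpret \eqref{rates}.

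\subsection{Estimates near the Wall}

Let $\mu$ be a probability measure on $(-\infty,z]$ and let $u=\ell-2U^\mu$. For $0<r\le1$, write $\bar u(z,r)$ for the mean of $u$ over $[z-r,z]$. Then
\begin{equation}\label{harnack}
u(x)\le\bar u(z,r)+C\,e(z,r)\quad\text{for }|x-z|\le r,\qquad e(z,r)=r+\int\frac{r\,d\mu(y)}{r+z-y},
\end{equation}
with an absolute constant $C$. Indeed, $\log(1+x^2)$ is Lipschitz, and for $t=(z-y)/r\ge0$ one has $\log(1+t)-\int_0^1\log|t-t'|\,dt'\le C/(1+t)$.

\begin{lemma}\label{lem:mod}
For a confining potential, $\big(E(z)-E(z+\eta)\big)\log(1/\eta)\to0$ as $\eta\downarrow0$, locally uniformly in $z$. In particular $\sigma$ has no atoms.
\end{lemma}

\begin{proof}
We may assume $Q\ge0$. Since $K\ge\log|x-y|^{-1}$, \eqref{bounds} gives
\begin{equation}\label{logmass}
\mu_z([z-r,z])\log(1/r)\le E(z).
\end{equation}
Hence $e(z,\eta)\le\eta+\sqrt\eta+\mu_z([z-\sqrt\eta,z])\to0$. As $u_z\le Q$ to the left of $z$, \eqref{harnack} and the continuity of $Q$ show that $u_z-Q\le o(1)$ on $[z,z+\eta]$. The first identity in \eqref{ident}, with $\nu=\mu_{z+\eta}$, yields
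\[
E(z)-E(z+\eta)\le\int(u_z-Q)\,d\mu_{z+\eta}\le o(1)\,\mu_{z+\eta}([z,z+\eta]).
\]
Now use \eqref{logmass} again.
\end{proof}

We also need the fact that opening a new well gains less energy when the existing wells are deeper. For fields $P\le P'$ and $S$,
\begin{equation}\label{dimin}
E(P)-E(P\wedge S)\le E(P')-E(P'\wedge S).
\end{equation}
This is proved in Appendix \ref{app}.

\section{A Recursion for the Moving Wall}\label{sec:rec}

When the wall moves to the right, eigenvalues leave the bulk and fill the space that has opened. The amount that moves is not determined by the gain in energy alone. If, however, the new space is a very narrow well, almost all of the gain is the self-energy of its contents, and the amount is determined to leading order. We therefore replace the potential by an array of narrow wells, in a manner suggested by homogenisation with small obstacles \cite{CM}.

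\subsection{A Single Step}

The following operation is a form of partial balayage \cite{GS}, or equivalently of the constrained equilibrium problem \cite{DS}.

\begin{lemma}\label{lem:step}
Let $\mu,\pi$ be regular measures with $|\mu|\ge1$ and $m=|\pi|\le1/2$. There are a measure $0\le\rho\le\mu$ of mass $m$ and a constant $\kappa\ge0$ such that
\begin{equation}\label{gdef}
g=\kappa+2U^{\pi-\rho}\ge0,\qquad g=0\ \text{ on }\supp(\mu-\rho).
\end{equation}
Put $T\mu=\mu-\rho+\pi$.
\begin{itemize}
\item[(a)] If $\mu\le\tilde\mu$ and the same $\pi$ is used, then $\tilde g\le g$ and $T\mu\le T\tilde\mu$.
\item[(b)] If $U^\mu\le\Lambda$, and $K\le\Lambda$ on $\supp\pi\times\supp\mu$, then $|g-2U^\pi|\le6m\Lambda$ everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu'$ minimise $\|\mu'+\pi-\mu\|^2$ among positive measures of mass $|\mu|-m$ on the circle. By (F1), $U^{\mu'}$ is continuous, and for some $\kappa$ the function $g=\kappa+2U^{\mu'+\pi-\mu}$ is non-negative and vanishes on $\supp\mu'$. By (F4), $\mu'+\pi\le\mu$ on $\{g=0\}$. Thus $\rho=\mu-\mu'\ge0$. The constant $\kappa$ is the mean of $g$, so $\kappa\ge0$.

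(a) Put $w=g-\tilde g=\kappa-\tilde\kappa+2U^{\tilde\rho-\rho}$. On $\{w<0\}$ we have $\tilde g>0$, and hence $\tilde\rho=\tilde\mu\ge\rho$. So $w\ge0$ almost everywhere for $(\rho-\tilde\rho)_+$, and (F3) gives $w\ge0$ everywhere. (If $\rho=\tilde\rho$, then $w$ is constant and is non-negative at a zero of $\tilde g$.) On $\supp(\mu-\rho)$ we now have $w=0$, so $\tilde\rho\le\rho$ there by (F4). Therefore $\mu-\rho\le\tilde\mu-\tilde\rho$.

(b) From $\int g\,d\mu'=0$ we get $\kappa|\mu'|\le2\ip{\rho}{\mu'}\le2m\Lambda$, so $\kappa\le4m\Lambda$. On $\supp\rho$ we have $2U^\rho\le\kappa+2U^\pi\le6m\Lambda$. By (F2) this holds everywhere.
\end{proof}

For probability measures let $d(\mu,\nu)=|(\mu-\nu)_+|=|\mu\vee\nu|-1$ be the total variation distance. Since $T$ preserves mass and $T(\mu\vee\nu)\ge T\mu\vee T\nu$, the argument of Crandall and Tartar \cite{CT} gives
\begin{equation}\label{TV}
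d(T\mu,T\nu)\le d(\mu,\nu).
\end{equation}

\subsection{The Recursion and its Potential}\label{sec:run}

Fix $z_0<z_1$ and a finite measure $\sigma$ on $(z_0,z_1]$. Divide this interval into $n$ cells $I_j=(x_{j-1},x_j]$ of length $\eta$, and put $\delta_j=\sigma(I_j)$. Suppose that $\max_j\delta_j=o(1/\log(1/\eta))$, which by Lemma \ref{lem:mod} holds for every pressure measure. We can then choose $R=R(\eta)$ with
\begin{equation}\label{R}
R/\log(1/\eta)\to\infty,\qquad R\max_j\delta_j\to0 .
\end{equation}
Let $\pi_j$ be the uniform measure on the well $J_j=[x_j-e^{-R},x_j]$ with mass
\begin{equation}
m_j=\sqrt{\delta_j/R}.
\end{equation}
Starting from a regular probability measure $\mu^0$ on $(-\infty,z_0]$ and a number $\ell^0$, apply Lemma \ref{lem:step} successively with $\pi_1,\dots,\pi_n$, and set
\begin{equation}
\mu^j=\mu^{j-1}-\rho_j+\pi_j,\quad \ell^j=\ell^{j-1}-\kappa_j,\quad u^j=\ell^j-2U^{\mu^j},\quad E^j=\ell^j-\|\mu^j\|^2 .
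\end{equation}
Note that $u^j=u^{j-1}-g_j$. We call this sequence the \emph{run driven by $\sigma$}. In what follows $o(1)$ refers to $\eta\to0$, uniformly in $j$, with $z_0,z_1,\sigma$ and $\mu^0$ fixed.

We have $U^{\pi_j}\le m_j(R+O(1))=o(1)$. Any point is at distance less than $\eta/4$ from at most one well, and $\mu^j\le\mu^0+\sum_i\pi_i$ has mass one. So Lemma \ref{lem:step}(b) applies at every step with $\Lambda=C\log(1/\eta)$. In particular $g_j\le8m_j\Lambda$ on $(-\infty,x_{j-1}]$. Errors of size $\varepsilon_j=m_j^2\Lambda=\delta_j\Lambda/R$ will be harmless, since
\begin{equation}\label{errors}
\sum_j\varepsilon_j=o(1).
\end{equation}
By \eqref{gdef}, the energy drops in each step by almost the prescribed amount:
\begin{align}
E^{j-1}-E^j&=\kappa_j+\|\mu^j\|^2-\|\mu^{j-1}\|^2=\frac12\int g_j\,d(\mu^j+\mu^{j-1})\nonumber\\
&=\frac12\int g_j\,d(\pi_j+\rho_j)=\|\pi_j\|^2+O(\varepsilon_j)=\delta_j+O(\varepsilon_j).\label{drop}
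\end{align}

Suppose that $(\mu^0,\ell^0)$ solves the equilibrium problem for some field on $(-\infty,z_0]$. Extend this field to $(z_0,z_1]$ by
\begin{equation}\label{Qeta}
Q^\eta(x)=\max\Big\{u^j(x),\ \min_{J_j}u^j\Big\},\qquad x\in I_j .
\end{equation}
The functions $u^j$ decrease with $j$, so $u^j\le Q^\eta$ on $(-\infty,x_j]$. Moreover $u^j=Q^\eta$ on $J_j$, and $u^j=u^{j-1}$ on $\supp(\mu^{j-1}-\rho_j)$. By induction, $u^j=Q^\eta$ holds $\mu^j$-a.e. By (F1), \emph{$\mu^j$ is exactly the equilibrium measure of $Q^\eta$ with a wall at $x_j$, and its energy is $E^j$.}

The field $Q^\eta$ is nearly constant on each cell. For $x\in I_j$, $x'\in J_j$ and $y\le x_{j-1}$ we have $|x-y|\le|x'-y|+e^{-R}$ and $|x'-y|\ge\eta/2$. Hence
\[
u^j(x)-u^j(x')\le2U^{\pi_j}(x')+4e^{-R}/\eta+\eta ,
\]
and consequently
\begin{equation}\label{osc}
\sup_{I_j}Q^\eta-\inf_{I_j}Q^\eta=o(1).
\end{equation}

\subsection{Convergence of the Recursion}

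\begin{lemma}\label{lem:conv}
Let $V$ be confining. The run driven by its pressure measure and started from $(\mu_{z_0},\ell_{z_0})$ satisfies $\|\mu^n-\mu_{z_1}\|\to0$ and $\ell^n\to\ell_{z_1}$.
\end{lemma}

\begin{proof}
Take $Q^\eta=Q$ on $(-\infty,z_0]$. For $c\ge0$ put $Q_1=Q$, $Q_2=Q^\eta+c$ and $Q_3=Q_1\wedge Q_2$. Let $\Delta_j(Q_i)$ be the drop in the energy of $Q_i$ as the wall moves from $x_{j-1}$ to $x_j$. Then $\Delta_j(Q_1)=\delta_j$, and $\Delta_j(Q_2)=\delta_j(1+o(1))$ by \eqref{drop}.

Let $P_i$ and $S_i$ be the restrictions of $Q_i$ to $(-\infty,x_{j-1}]$ and to $I_j$, extended by $+\infty$. If $Q_3=Q_i$ throughout $I_j$ for $i=1$ or $2$, then \eqref{dimin} with $P=P_3$, $P'=P_i$, $S=S_i$ gives
\[
\Delta_j(Q_3)\le\Delta_j(Q_i).
\]
Call the remaining cells \emph{crossing} cells. For these we apply \eqref{dimin} first to $(P_3,P_1,S_1)$ and then to $(P_3\wedge S_1,P_2,S_2)$, and obtain
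\[
\Delta_j(Q_3)\le\Delta_j(Q_1)+\Delta_j(Q_2).
\]

By \eqref{osc} and the continuity of $Q$, a given cell is crossing only for $c$ in an interval of length $o(1)$. Fix $\epsilon>0$. Averaging over $c\in[0,\epsilon]$, we find a value of $c$, depending on $\eta$, for which the crossing cells have total $\sigma$-measure $o(1)$. Let $E_3$ and $\mu_3$ be the energy and minimiser of $Q_3$ with the wall at $z_1$. Since $Q_3=Q$ on $(-\infty,z_0]$, summing over the cells gives $E_3\ge E(z_1)-o(1)$.

Now $I_{Q_3}(\mu_{z_1})\le E(z_1)$ and $I_{Q_3}(\mu^n)\le E^n+\epsilon$, while $E^n\to E(z_1)$ by \eqref{drop}. By \eqref{ident},
\[
\|\mu_{z_1}-\mu_3\|^2\le o(1),\qquad \|\mu^n-\mu_3\|^2\le\epsilon+o(1).
\]
As $\epsilon$ is arbitrary, the first claim follows. The second follows from $\ell^n=E^n+\|\mu^n\|^2$.
\end{proof}

\section{The Spectral Measure from the Left Tail}\label{sec:left}

\subsection{Dependence on the Pressure}

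Consider two runs $\mu^j$ and $\tilde\mu^j$, driven by $\sigma$ and $\tilde\sigma$ with the same $\eta$ and $R$. Their difference $\lambda^j=\mu^j-\tilde\mu^j$ satisfies
\[
\|\lambda^j\|^2-\|\lambda^{j-1}\|^2=\frac12\int(g_j-\tilde g_j)\,d(\lambda^j+\lambda^{j-1}).
\]
On expanding the right hand side, the two diagonal terms are given by \eqref{drop}. For the cross terms we use $g_j\ge0$, Lemma \ref{lem:step}(b), and $K\ge R$ on $J_j\times J_j$:
\[
\frac12\int g_j\,d(\tilde\mu^j+\tilde\mu^{j-1})\ge\frac12\int g_j\,d\tilde\pi_j\ge m_j\tilde m_j(R-3\Lambda).
\]
The same holds with the runs exchanged. The increment of $\|\lambda^j\|^2$ is therefore at most $(\delta_j^{1/2}-\tilde\delta_j^{1/2})^2+O(\varepsilon_j+\tilde\varepsilon_j)$. We sum over $j$, use Cauchy--Schwarz in each cell, and obtain
\begin{equation}\label{energy}
\|\mu^n-\tilde\mu^n\|^2\le\|\mu^0-\tilde\mu^0\|^2+\int_{z_0}^{z_1}\big(\sqrt{d\sigma}-\sqrt{d\tilde\sigma}\big)^2+o(1).
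\end{equation}

With Lemma \ref{lem:conv} this gives \eqref{main} up to a boundary term at $z_0$. The bound \eqref{bounds} on that term diverges as $z_0\to-\infty$, so a further argument is needed to remove it.

\subsection{Dependence on the Initial Measure}

The distance $d$ is at most one wherever the wall stands. We show that it decreases by a definite amount whenever the energy falls by a large factor. The idea of following the discrepancies between two coupled configurations is borrowed from interacting particle systems \cite{Lig}.

\begin{lemma}\label{lem:forget}
Let $V$ be confining and normalised so that $Q\ge1$. Let $\mu^j$ and $\nu^j$ be runs driven by its pressure measure. Suppose that the first starts from $(\mu_{z_0},\ell_{z_0})$, and that $U^{\nu^0}\le M$ for some $M\ge E(z_0)$. Then $\tau_j=d(\mu^j,\nu^j)$ satisfies
\begin{equation}\label{forget}
\tau_0-\tau_n\ \ge\ \frac{\tau_0^3E(z_0)-4E(z_1)}{15M}-o(1).
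\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha^j=(\mu^j-\nu^j)_+$ and $\beta^j=(\nu^j-\mu^j)_+$, both of mass $\tau_j$. We follow the two quantities
\[
X_j=2\ip{\alpha^j}{\beta^j},\qquad Y_j=\int u^j\,d\alpha^j+\|\alpha^j\|^2,
\]
where $u^j$ belongs to the run $\mu^j$. We will see that $Y$ must decrease by a large amount. Unless $\alpha$ and $\beta$ cancel each other, this forces $X$ to increase, whereas $X_n$ is small.

\emph{Motion of the discrepancies.} Consider step $j$, and omit the index $j-1$ from $\mu,\nu,\alpha,\beta,u,\tau$. Apply Lemma \ref{lem:step} with $\pi_j$ to each of $\mu$, $\nu$ and $\mu\vee\nu$, marking the results by superscripts $\mu,\nu,\vee$. After enlarging $\Lambda$, part (b) applies to all three. By part (a), the measures
\[
\hat\alpha=T(\mu\vee\nu)-T\nu=\alpha-\rho^\vee+\rho^\nu,\qquad \hat\beta=T(\mu\vee\nu)-T\mu=\beta-\rho^\vee+\rho^\mu
\]
are positive, and each has mass $\tau$. The function
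\begin{equation}\label{w}
w=g^\nu-g^\vee=c_j+2U^{\alpha-\hat\alpha},\qquad c_j=\kappa^\nu-\kappa^\vee,
\end{equation}
satisfies $0\le w\le12m_j\Lambda$ and vanishes on $\supp(\nu-\rho^\nu)$. Taking its mean gives $0\le c_j\le\kappa^\nu$. Also $\int w\,d\nu=\int w\,d\rho^\nu=O(\varepsilon_j)$. It follows that
\begin{equation}\label{sweep}
2\ip{\hat\alpha-\alpha}{\chi}=c_j|\chi|+O(\varepsilon_j)\quad\text{for }0\le\chi\le\nu,\qquad \|\hat\alpha-\alpha\|^2=O(\varepsilon_j).
\end{equation}
The second estimate comes from integrating $w$ against $\rho^\vee-\rho^\nu$. The same statements hold for $\hat\beta-\beta$, with $\chi\le\mu$ and a constant $c_j'\in[0,\kappa^\mu]$.

Taking $\chi=\beta$ in the first case and $\chi=\alpha$ in the second gives
\begin{equation}\label{Xhat}
2\ip{\hat\alpha}{\hat\beta}=X_{j-1}+(c_j+c_j')\tau+O(\varepsilon_j).
\end{equation}
Since $\hat\alpha\le\mu+\rho^\nu$, we have $\int g^\mu d\hat\alpha\le\int g^\mu d(\rho^\mu+\rho^\nu)=O(\varepsilon_j)$. Using $u^j=u-g^\mu$ and \eqref{sweep} with $\chi=\mu-\alpha=\mu\wedge\nu$, we find
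\begin{equation}\label{Yhat}
\int u^jd\hat\alpha+\|\hat\alpha\|^2-Y_{j-1}=-2\ip{\hat\alpha-\alpha}{\mu-\alpha}+O(\varepsilon_j)=-c_j(1-\tau)+O(\varepsilon_j).
\end{equation}

\emph{Cancellation.} Since $\hat\alpha-\hat\beta=\mu^j-\nu^j$, we have $\hat\alpha=\alpha^j+\gamma$ and $\hat\beta=\beta^j+\gamma$ for a positive measure $\gamma$ of mass $\tau_{j-1}-\tau_j$. To estimate the effect of removing $\gamma$ we need upper bounds on the potentials.

By \eqref{w}, $U^{\alpha^j}\le U^{\hat\alpha}\le U^{\alpha^{j-1}}+\kappa^\nu_j/2$, and similarly for $\beta$. Both initial measures have potential at most $M$, by hypothesis and \eqref{bounds}. For either run, summing \eqref{drop} gives
\[
\sum_j\kappa_j\le E(z_0)-E(z_1)+M+o(1)\le2M
\]
for small $\eta$, because $E(z_1)\ge1$. Hence $U^{\hat\alpha}\le2M$ and $U^{\hat\beta}\le2M$ at every step. Moreover $u^j\le\ell^0\le2M$. Removing $\gamma$ from \eqref{Xhat} and \eqref{Yhat}, and using $\tau\ge\tau_n$, we obtain
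\begin{align*}
X_j-X_{j-1}&\ge\tau_nc_j-8M(\tau_{j-1}-\tau_j)-O(\varepsilon_j),\\
Y_j-Y_{j-1}&\ge-c_j-6M(\tau_{j-1}-\tau_j)-O(\varepsilon_j).
\end{align*}
Add $\tau_n$ times the second inequality to the first and sum over $j$. As $X_0\ge0$, \eqref{errors} gives
\begin{equation}\label{XY}
\tau_nY_0\le X_n+\tau_nY_n+14M(\tau_0-\tau_n)+o(1).
\end{equation}

\emph{The end points.} We may assume $\tau_0>0$. On $\supp\alpha^0$ we have $u^0=Q\ge0$, so
\[
Y_0\ge\tau_0^2\,I_Q(\alpha^0/\tau_0)\ge\tau_0^2E(z_0).
\]
At the other end $\alpha^n\le\mu^n$ and $\|\beta^n\|^2\le2M$. Lemma \ref{lem:conv} and \eqref{bounds} therefore give
\[
Y_n\le\tau_n\ell^n\le2E(z_1)+o(1),\qquad X_n\le2\ip{\mu_{z_1}}{\beta^n}+o(1)\le2E(z_1)+o(1).
\]
Insert these bounds in \eqref{XY} and add the inequality $(\tau_0-\tau_n)\tau_0^2E(z_0)\le M(\tau_0-\tau_n)$. This yields \eqref{forget}.
\end{proof}

\subsection{Proof of the Lower Bound}

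We now prove \eqref{main}. Denote its left hand side by $H(z)$. We may assume that $H(z)$ is finite, in which case so is $H(\infty)$. Normalise the potentials so that $Q_1,Q_2\ge1$, and fix $\epsilon\in(0,1)$. Call a compactly supported probability measure $\nu$ on $(-\infty,z]$ \emph{admissible at $z$} if
\[
\|\nu-\mu_{1,z}\|^2<H(z)+\epsilon .
\]
Let $\tau(z)\in[0,1]$ be the infimum of $d(\nu,\mu_{2,z})$ over admissible $\nu$. By (F5), regular $\nu$ give the same infimum. We will show that $\tau\equiv0$.

Let $z_0<z_1$, let $\nu$ be regular and admissible at $z_0$, and put $t=d(\nu,\mu_{2,z_0})$. Choose $R$ so that \eqref{R} holds for both $\sigma_1$ and $\sigma_2$. Let $\nu^j$ be the run driven by $\sigma_2$ and started from $\nu$, and let $\nu^*$ be a weak limit point of $\nu^n$ as $\eta\to0$.

First compare $\nu^j$ with the run driven by $\sigma_1$ and started from $\mu_{1,z_0}$. By \eqref{energy}, Lemma \ref{lem:conv} and lower semicontinuity of the energy,
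\[
\|\nu^*-\mu_{1,z_1}\|^2\le\|\nu-\mu_{1,z_0}\|^2+H(z_1)-H(z_0).
\]
So $\nu^*$ is admissible at $z_1$.

Next compare $\nu^j$ with the run driven by $\sigma_2$ and started from $\mu_{2,z_0}$. Suppose $t>0$. Lemma \ref{lem:forget} requires a pointwise bound on the initial potential, which we obtain by truncation. Since $\sqrt{\Phi_1}\le\sqrt{\Phi_2}+\sqrt{H(\infty)}$, admissibility and \eqref{bounds} give
\[
\|\nu\|^2\le C_0E_2(z_0),
\]
with $C_0\ge1$ independent of $z_0$ and $\nu$. Let $\alpha=(\mu_{2,z_0}-\nu)_+$ and $\beta=(\nu-\mu_{2,z_0})_+$. Let $\beta'$ be the restriction of $\beta$ to the closed set $\{U^\beta\le2C_0E_2(z_0)/t\}$. Its mass $t'$ is at least $t/2$ by Markov's inequality. The regular probability measure
\[
\nu'=\mu_{2,z_0}-(t'/t)\,\alpha+\beta'
\]
satisfies $d(\nu',\mu_{2,z_0})=t'$ and $d(\nu,\nu')=t-t'$. By (F2), its potential is at most $M=3C_0E_2(z_0)/t$.

Apply Lemma \ref{lem:forget} to the runs started from $\mu_{2,z_0}$ and $\nu'$, and \eqref{TV} to those started from $\nu'$ and $\nu$. Since $d$ is weakly lower semicontinuous, the triangle inequality and Lemma \ref{lem:conv} give
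\[
\tau(z_1)\le d(\nu^*,\mu_{2,z_1})\le t-\frac{t^4}{360\,C_0}+\frac{E_2(z_1)}{E_2(z_0)} .
\]
For $t=0$ this follows from \eqref{TV} and Lemma \ref{lem:conv} alone.

The right hand side increases with $t\in[0,1]$, and $t$ can be taken arbitrarily close to $\tau(z_0)\le\tau_*:=\sup\tau$. Let $z_0\to-\infty$, so that $E_2(z_0)\to\infty$, and then take the supremum over $z_1$. We obtain $\tau_*\le\tau_*-\tau_*^4/(360\,C_0)$, and hence $\tau_*=0$.

Thus $\mu_{2,z}$ is a weak limit of measures admissible at $z$, and $\|\mu_{2,z}-\mu_{1,z}\|^2\le H(z)+\epsilon$. Letting $\epsilon\to0$ proves \eqref{main} for finite $z$. The case $z=\infty$ follows because both sides are eventually constant.

\subsection{Optimality and Uniqueness}

For the linear potential $V(x)=-x$ with a wall at $b\le0$, the equilibrium measure is the Marchenko--Pastur law
\[
d\mu_b=\frac1{2\pi}\sqrt{\frac{x-b+4}{b-x}}\,dx\quad\text{on }[b-4,b],
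\]
and $E(b)=E(0)-b$. Define a confining potential $V_b$ by keeping $V$ on $(-\infty,b]$ and taking the field $u_b(x)+(x-b)^2$ for $x>b$. By (F1), its spectral measure is $\mu_b$ and its left rate function is $(b-z)_+$.

For the pair $V_b,V_0$ and $z=\infty$, the left hand side of \eqref{main} equals $|b|$. By \eqref{ident}, the right hand side equals
\[
|b|-\int_{b-4}^{-4}(Q-u_0)\,d\mu_b=|b|-O(|b|^{3/2})\qquad\text{as }b\uparrow0 .
\]
The ratio tends to one, which completes the proof of Theorem \ref{thm1}.

Before proving Corollary \ref{cor1}, we note that condition (iii) of Theorem \ref{thm2} holds for every confining potential. If $A(z)>0$, then $u_z<Q$ near $z$. So $\mu_z$ has no mass near $z$ and satisfies (F1) for all nearby positions of the wall.

Now suppose that $\Phi_1=\Phi_2$, and add a constant to $V_2$ so that $E_1=E_2$. Theorem \ref{thm1} gives $\mu_{1,z}=\mu_{2,z}$, and hence $u_{1,z}=u_{2,z}$, for every $z$. Evaluating at the wall, we find
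\begin{equation}\label{VA}
V_1-A_1=V_2-A_2 .
\end{equation}
By (iii), $A_1$ and $A_2$ vanish on $\supp\sigma$, so $V_1=V_2$ there. This set has accumulation points, since $\sigma$ is non-zero and has no atoms. Real analytic potentials must therefore agree everywhere. This proves Corollary \ref{cor1}.

\section{Potentials with Prescribed Tails}\label{sec:exist}

\subsection{The Left Tail}

\begin{lemma}\label{lem:W}
Let $\Phi$ satisfy (i). There is a tempered function $W$ such that, for every $z\in\R$, the field $W$ with a wall at $z$ has energy $\Phi(z)$ and satisfies $u_z(z)=W(z)$. Its equilibrium measures give no mass to open intervals on which $\Phi$ is constant.
\end{lemma}

\begin{proof}
For each integer $L\ge1$, consider the run on $[-L,L]$ driven by $-d\Phi$, with $R=\log^2(1/\eta)$. Start from the uniform probability measure on $[-L-1,-L]$, with $E^0=\Phi(-L)$. As the initial field take $u^0$ on that interval and $+\infty$ to its left. Let $Q_L$ be the extension \eqref{Qeta}.

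By \eqref{drop} and \eqref{osc}, we can choose $\eta\le e^{-L}$ to be a power of $2$ so small that
\[
E^{j-1}-E^j\le2\delta_j,\qquad |E^j-\Phi(x_j)|\le1/L,\qquad \sup_{I_j}Q_L-\inf_{I_j}Q_L\le1/L
\]
for all $j$. For a grid point $z=x_j$ we write $\mu_z,\ell_z,u_z,E(z)$ for the quantities of this run, and put $W_L(z)=\bar u_z(z,\eta)$.

Fix $b$, let $s$ be the exponent of $\Phi$ in \eqref{tempered}, and consider grid points $z\le b$ with $L$ large. The letter $B$ will denote bounds of the form $C(2+|z|)^C\ge1$. The constant $C$ may change from line to line but does not depend on $L$.

\emph{Mass near the wall.} Let $\eta\le r\le1/3$. Let $\psi$ be a rescaled copy of a fixed smooth bump function, equal to one on $[z-r,z]$, supported in $[z-2r,z+r]$, and with values in $[0,1]$. For $\lambda$ of mass zero we have $\|\lambda\|^2=\int_0^\infty|\hat\lambda(k)|^2dk/k$. Hence $|\int\psi\,d\lambda|\le C\|\lambda\|$, with $C$ independent of $r$ and $z$.

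Let $z'$ be the last grid point not exceeding $z-2r$, or $z'=-L$ if there is none. In both cases $\int\psi\,d\mu_{z'}\le3r$, and $\|\mu_z-\mu_{z'}\|^2\le Br^s$ by \eqref{mono}. Therefore
\[
\mu_z([z-r,z])\le Br^{s/2}.
\]
This is trivial for $r>1/3$, so it holds for all $r\ge\eta$. Integration by parts gives $e(z,r)\le Br^{s/2}$ for $\eta\le r\le1$.

By \eqref{harnack}, the mean of $u_z$ over any subinterval of $[z-r,z]$ of length at least $r/2$ is within $Ce(z,r)$ of $\bar u_z(z,r)$. Summing over dyadic scales, we get
\begin{equation}\label{avg}
|W_L(z)-\bar u_z(z,r)|\le Br^{s/2},\qquad\eta\le r\le1 .
\end{equation}
The functions $Q_L$ and $u_z$ have the same supremum on the cell ending at $z$. On that cell we therefore have
\begin{equation}\label{QW}
-1/L\le Q_L-W_L(z)\le B\eta^{s/2}.
\end{equation}

\emph{Confinement.} The uniform probability measure $\nu$ on $[z-r,z]$ has $\|\nu\|^2\le\log(B/r)$. By \eqref{ident}, $\bar u_z(z,r)\ge E(z)-\log(B/r)$. Choose $r$ so that the right hand side of \eqref{avg} equals one. This is allowed for large $L$, since $\eta\le e^{-L}$. We obtain $W_L(z)\ge\Phi(z)-C\log(2+|z|)$.

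On the initial interval, $u^0\ge\Phi(-L)-C\log(2+L)$. Together with \eqref{QW} this gives
\begin{equation}\label{conf}
Q_L(x)\ge\tfrac12|x|^s-C\qquad\text{for }x\le b-1 .
\end{equation}
Since $b$ is arbitrary, we may replace $b-1$ by $b$. As $E(z)\le B$, it follows that $\|\mu_z\|^2\le B$, that $W_L(z)\le\ell_z\le B$, and that $\supp\mu_z\subset[-B,z]$.

\emph{H\"older continuity.} Let $z'=z-r$ be another grid point, with $0<r\le1/2$, and let $\nu$ be the uniform probability measure on $[z'-r,z']$. By \eqref{ident} and \eqref{mono},
\[
\Big|\int(u_{z'}-u_z)\,d\nu\Big|\le E(z')-E(z)+\|\mu_{z'}-\mu_z\|\big(\|\mu_{z'}\|+\|\mu_z\|+2\|\nu\|\big)\le Br^{s/3}.
\]
Here $\int u_{z'}d\nu=\bar u_{z'}(z',r)$, while $\int u_z\,d\nu=2\bar u_z(z,2r)-\bar u_z(z,r)$. So \eqref{avg} gives
\[
|W_L(z)-W_L(z')|\le Br^{s/3}.
\]

\emph{The limit.} By this estimate, \eqref{QW}, \eqref{conf} and the Arzel\`a--Ascoli theorem, a subsequence of $Q_L$ converges locally uniformly to a tempered function $W$. From now on $\mu_z$ and $u_z$ refer to $W$.

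A dyadic rational $z$ is a grid point for all large $L$. The supports stay in a fixed compact set, so by \eqref{stab} the energies, measures and potentials of the runs at $z$ converge to those of $W$. The energy of $W$ is therefore $\Phi(z)$. Passing to the limit in \eqref{avg} and then letting $r\to0$ gives $u_z(z)=W(z)$. A run puts no mass in cells with $\delta_j=0$, so $\mu_z$ gives no mass to open intervals on which $\Phi$ is constant.

For general $z$, take dyadic $z'\downarrow z$. The statement about the energy follows by monotonicity, and that about the measures follows from \eqref{mono}. Finally $u_z(z')\ge u_{z'}(z')=W(z')$. By continuity $u_z(z)\ge W(z)$, and the reverse inequality is part of (F1).
\end{proof}

\subsection{The Right Tail}

We can now prove Theorem \ref{thm2}. Suppose that (i)--(iii) hold, take $W$ from Lemma \ref{lem:W}, and put
\begin{equation}\label{Vfinal}
V=W+A+\log(1+x^2).
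\end{equation}
This function is tempered. It is also confining, because for large $z$ the measure $\mu_z$ is independent of $z$ and $W(z)=u_z(z)$ is bounded.

By (iii), the non-negative function $A$ vanishes $\mu_z$-a.e.\ for every $z$. By (F1), the fields $W+A$ and $W$ thus have the same $\mu_z$, $u_z$ and energy. The left rate function of $V$ is therefore $\Phi$, and its instanton action is $W(z)+A(z)-u_z(z)=A(z)$.

Conversely, let $V$ be tempered and confining, and let $z\le b$. We have $E(z)\ge\min_{x\le z}Q\ge|z|^{s/2}-C$. Testing with the uniform measure on $[z-1,z]$ gives $E(z)\le B$, and hence $\supp\mu_z\subset[-B,z]$. Translating $\mu_z$ to the left by $r\le1$ in \eqref{Edef} then gives
\[
0\le E(z-r)-E(z)\le Br^s .
\]
This proves (i), and (iii) was shown above.

Clearly $A\ge0$. Also $A(z)/\log z\to\infty$, because $u_z=u_a$ is bounded for $z\ge a$. By the first part of the proof, $W+(x-a)_+^2+\log(1+x^2)$ is a confining potential with rate functions $\Phi$ and $(z-a)_+^2$. Comparing it with $V$ in \eqref{VA} shows that $A=V-W-\log(1+x^2)$ up to a constant. So $A$ satisfies the H\"older bound in \eqref{tempered}, and $\Phi+A$ is tempered. This completes the proof.

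\subsection{Polynomial Potentials}

To prove Corollary \ref{cor2}, let $V$ be given by \eqref{Vfinal}. Choose a polynomial within $1/L$ of $V$ on $[-2L,2L]$, and add to it $(x/L)^{2k}$. If $k\ge L$ is large enough, the resulting polynomial $V_L$ is confining and satisfies $V_L\ge3\log(1+|x|)-C$, with $C$ independent of $L$. Moreover $V_L\to V$ locally uniformly.

For all walls $z\ge z_0$, the supports of the equilibrium measures then lie in one compact set. By \eqref{stab}, $E(z)$ and $u_z$ converge uniformly for $z\in[z_0,\infty]$. Hence both rate functions converge locally uniformly.

\section{Conclusion}\label{sec:concl}

We have studied the map from the potential of a one-matrix model to the rate functions of its largest eigenvalue. For every continuous confining potential, the left tail determines the whole limiting spectral measure, including any cuts far from the right edge. More precisely, the map from the square root of the pressure to the spectral measure is Lipschitz for the Hellinger and energy norms, with optimal constant one.

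The decomposition \eqref{Vfinal} separates the perturbative and non-perturbative data of \cite{AZ}. The left tail fixes the part $W$ of the potential, and the instanton action is exactly what remains. For real analytic potentials the first determines the second. For tempered potentials the two are constrained only by conditions (i)--(iii), so neither the exponents in \eqref{AZlaw} nor their ratio survive. By Corollary \ref{cor2}, any relation between the tails of polynomial models which is preserved under locally uniform limits must hold for all pairs satisfying those conditions.

We have characterised the rate functions only for tempered potentials. For merely continuous ones, Lemma \ref{lem:mod} gives a necessary condition on $\Phi$, and it would be interesting to find a condition which is also sufficient. A second question is which left tails come from smooth or from convex potentials.

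\appendix

\section{A Comparison Inequality for the Free Energy}\label{app}

In this appendix we prove \eqref{dimin}. Suppose first that the fields are finite and continuous. For such a field $P$, let $G_P$ be the positive definite Hankel matrix
\[
(G_P)_{ik}=\int x^{i+k}(1+x^2)^{-N}e^{-NP(x)}dx,\qquad 0\le i,k<N .
\]
By Heine's formula, $\det G_P$ is the partition function for the potential $P+\log(1+x^2)$. This potential is at least $3\log(1+|x|)-C$, so $N^{-2}\log\det G_P\to-E(P)$ \cite[Theorem 2.6.1]{AGZ}. Since $G_{P\wedge S}\le G_P+G_S\le2G_{P\wedge S}$, we also have $N^{-2}\log\det(G_P+G_S)\to-E(P\wedge S)$.

If $P\le P'$, then $G_P\ge G_{P'}$ and so $G_P^{-1}\le G_{P'}^{-1}$. Therefore
\[
\frac{\det(G_P+G_S)}{\det G_P}=\det\big(1+G_S^{1/2}G_P^{-1}G_S^{1/2}\big)\le\frac{\det(G_{P'}+G_S)}{\det G_{P'}} .
\]
Taking logarithms, dividing by $N^2$ and letting $N\to\infty$ gives \eqref{dimin}.

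A general field $P$ is the increasing limit of the continuous fields $P_k(x)=\inf_y\{P(y)+k|x-y|\}$. This approximation preserves order, and $P_k\wedge S_k$ increases to $P\wedge S$. It remains to check that $E(P_k)\to E(P)$ whenever continuous fields $P_k$ increase to a field $P$. The minimisers for $P_k$ are supported in one compact set. If $\mu$ is a weak limit point of them, lower semicontinuity gives $I_{P_i}(\mu)\le\lim_kE(P_k)$ for each $i$. Monotone convergence then gives $E(P)\le\lim_kE(P_k)$. The reverse inequality follows from $P_k\le P$.

\end{document}
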